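# Masked Large Deviations for General Functions of Heavy-Tailed Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of independent heavy-tailed variables is exponentially concentrated on the event that no summand is large. We ask whether a general function is concentrated on the event that none of its centered conditional versions is large at the observed sample. It need not be, because several coordinates can mask one another. We determine the worst case: if no $r$ coordinates are jointly influential, it is governed by a sum with its $r$ largest terms removed. This holds exactly, for every sample size and every distribution, when influence is measured by deleting coordinates. It holds asymptotically, for all long-tailed distributions satisfying a moment condition, when coordinates are averaged out. As the sample size grows, we find the exact constant for polynomial tails, including those with infinite variance, and the exact exponent for sub-Weibull tails. As an application, checking stability under about $\log(1/\delta)$ changes of the observed sample is sufficient, and in general necessary, for a sub-Gaussian bound under finite conditional variances.

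## 1. Introduction

Truncation is the basic tool for concentration under heavy tails. For a sum, either some term exceeds a level $\tau$, or all terms are at most $\tau$ and an exponential inequality applies (Fuk & Nagaev, 1971; Nagaev, 1979). A large deviation is therefore almost always visible in the sample as a large term.

For a general function, the role of the terms is played by the centered conditional versions of Maurer & Pontil (2021), who treat sub-Gaussian and sub-exponential tails. Li & Liu (2024a;b) consider sub-Weibull and polynomial tails. Eshima et al. (2026) obtain exponential bounds for functions that are bounded above, and survey the polynomial bounds available under moment conditions. These results concern the probability of a deviation. They do not say whether the deviation is visible.

We study the probability that a function deviates although no coordinate is influential at the observed sample. This probability occurs in the proof of Theorem 3.1 of Li & Liu (2024a, Appendix A.2). There it is bounded, as for a sum, by $Ce^{-\beta t}$, where $C$ and $\beta>0$ are determined by $n$, $\tau$, and the tail and variance bounds.

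That intermediate bound is false. Let $\bar F$ be a sub-Weibull tail with parameter $\theta>1$, or a polynomial tail with finite variance. Let $B_1,\dots,B_n$, $n\ge2$, be independent Bernoulli variables with mean $\pi=\bar F(b)$, and put
$$f=b\max_k B_k. \tag{1}$$
Every centered conditional version is $0$ or $b(B_k-\pi)$, so its right tail is at most $\bar F$ and its variance is at most $b^2\pi$. Take $b=2t$ with $t$ large. If $B_1=B_2=1$, then $f-\mathbb Ef>t$, yet no single coordinate can change $f$. This event has probability $\bar F(2t)^2$, which is not exponentially small. The example concerns this step of the proof, not the statements of the theorems in that paper.

Borrowing a term from outlier detection (Barnett & Lewis, 1994), we call such a deviation *masked*. The closest inequality we know is that of Warnke (2016, Theorem 2). It is exponential, but it needs worst-case bounds on the differences, and it holds only on a subevent of the event that the differences are small at the sample. Simply ignoring the absence of influence gives at best the order $n\bar F(t)$.

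Theorems 3.1 and 3.3 compare masked deviations with deviations of trimmed sums. For polynomial tails, the true order is $(n\bar F(t))^{r+1}$ when no $r$ coordinates are jointly influential, and (1) is asymptotically extremal. For sub-Weibull tails, (1) is not always extremal, and the worst case can involve arbitrarily many coordinates.

Section 2 fixes notation and Section 3 states the results. Section 4 treats norms and algorithmic stability, and Section 5 concludes. The Appendix contains the proofs.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $f(X)$ be integrable with mean $\mathbb Ef$. For $S,I\subseteq[n]=\{1,\dots,n\}$, write $X_S=(X_k)_{k\in S}$, and let $\mathbb E_If$ be the function obtained by integrating out the coordinates in $I$.

**Definition 2.1.** The $k$-th centered conditional version of $f$ at $x$ is
$$f_k(X)(x)=f(x_1,\dots,x_{k-1},X_k,x_{k+1},\dots,x_n)-\mathbb E_{\{k\}}f(x).$$
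For $t,\tau\ge0$, the *influence of order $r$* and the *masked deviation probability* are
$$D_rf(x)=\max_{|I|\le r}\big(f(x)-\mathbb E_If(x)\big),\qquad M_r(f;t,\tau)=\mathbb P\big(f(X)-\mathbb Ef>t,\ D_rf(X)\le\tau\big).$$

Thus $D_1f(X)\le\tau$ means that $f_k(X)(X)\le\tau$ for every $k$. In general, $D_rf(x)$ is at most the largest decrease of $f$ obtainable by changing $r$ coordinates of $x$.

Let $\xi\ge0$ have tail $\bar F(y)=\mathbb P(\xi>y)$, and put $Q(u)=\inf\{y:\bar F(y)\le u\}$. Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$, so $Q(U)$ has the law of $\xi$.

**Definition 2.2.** Fix $p\in(1,2]$ and $\sigma>0$. We denote by $\mathcal M_{n,r}(t,\tau)$ the supremum of $M_r(f;t,\tau)$ over all $f$ and $X$ such that, for all $k$, $x$ and $y$,
$$\mathbb P\big(f_k(X)(x)>y\big)\le\bar F(y), \tag{T}$$
$$\mathbb E|f_k(X)(x)|^p\le\sigma^p. \tag{M}$$

The *sub-Weibull tail* is $\bar F(y)=\exp(-cy^{1/\theta})$, and the *polynomial tail* is $\bar F(y)=y^{-c}$. Both formulas apply for $y\ge1$, and we set $\bar F(y)=1$ for $y<1$.

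For a nonnegative vector $z$, the *trimmed sum* $T_r(z)$ is the sum of its entries after the $r$ largest are removed. It is zero if there are at most $r$ entries. For a vector $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ of independent copies of $\xi$, put
$$H_{n,r}(t,\tau)=\mathbb P\big(T_0(\boldsymbol\xi)>t,\ T_r(\boldsymbol\xi)>t-\tau\big).$$

## 3. Results

Section 3.1 gives two comparisons that hold for arbitrary tails. Section 3.2 evaluates the worst case for concrete tails, and Section 3.3 gives a bound adapted to an individual function.

### 3.1. Main Results

We begin with statistics defined on every subsample, so that coordinates can be deleted. No moments are needed.

**Theorem 3.1.** *For each $S\subseteq[n]$, let $F_S$ be a real function of $X_S$, with $F_\emptyset=0$. Suppose that almost surely*
$$\mathbb P\big(F_{S\cup\{k\}}-F_S>y\mid X_S\big)\le\bar F(y)\qquad\text{for all }S,\ k\notin S,\ y\in\mathbb R.$$
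*(1) For all thresholds $a_S\in[-\infty,\infty)$,*
$$\mathbb P\big(F_S>a_S\text{ for all }S\big)\le\mathbb P\Big(\sum_{k\in S}\xi_k>a_S\text{ for all }S\Big).$$
*(2) For $0\le r<n$ and $t,\tau\ge0$, the supremum over all such $X$ and $(F_S)$ of*
$$\mathbb P\Big(F_{[n]}>t,\ \max_{|I|\le r}\big(F_{[n]}-F_{[n]\setminus I}\big)\le\tau\Big)$$
*equals $H_{n,r}(t,\tau)$.*

The hypothesis does not give a coordinate a size of its own. The same value of $X_k$ may cause a large increment for one subsample and none for another. Part (1) shows that this freedom does not help to make several subsamples large at once.

We return to centered conditional versions. For $k\notin S$, put
$$\Delta_{S,k}=\mathbb E[f(X)\mid X_{S\cup\{k\}}]-\mathbb E[f(X)\mid X_S].$$
Averaging does not preserve the bound (T), so these increments need their own tail estimate. Call a nonincreasing function $R:(0,1)\to[0,\infty)$ *admissible* if $\mathbb P(\Delta_{S,k}>R(u)\mid X_S)\le u$ almost surely, for all $u$, $S$ and $k\notin S$.

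**Lemma 3.2.** *The following functions, and their minima, are admissible:*

- *(a) $R(u)=\sigma u^{-1/p}$, under (M);*
- *(b) $R(u)=u^{-1}\int_0^uQ(v)\,dv$, under (T) with $\mathbb E\xi<\infty$;*
- *(c) $R(u)=Q((1-\varepsilon)u)+\sigma(8n/\varepsilon)^{1/p}$ for any $\varepsilon\in(0,1)$, under (T) and (M).*

Applying Theorem 3.1 directly would lose the cancellation among the small increments. The next result keeps it.

**Theorem 3.3.** *Assume (M). Let $R$ be admissible and $q\in(0,1)$. Define*
$$\Lambda(\beta)=\frac{(\beta\sigma)^pe^{\beta R(q)}}{2^{p-1}(1-q)},\qquad \Psi(z)=\inf_{\beta\ge0}e^{n\Lambda(\beta)-\beta z},$$
*and let $\boldsymbol\zeta$ have entries $\zeta_k=R(U_k)\mathbb I(U_k\le q)$, $k\in[n]$. Then for all $r\ge0$ and $s\in\mathbb R$,*
$$\mathbb P\big(f(X)-\mathbb Ef>D_rf(X)+s\big)\le\mathbb E\,\Psi\big(s-T_r(\boldsymbol\zeta)\big)\le\Psi(s)+\binom n{r+1}q^{r+1}. \tag{2}$$
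*In particular, with $s=t-\tau$, both expressions bound $M_r(f;t,\tau)$.*

**Remarks.**

(1) For $r=0$, the last bound is the familiar martingale form of the truncation inequality, with remainder $nq$. The new content is for $r\ge1$, where the remainder becomes at most $(nq)^{r+1}/(r+1)!$ and the exponential term is unchanged.

(2) The proof scans the coordinates and postpones any coordinate whose increment is among the top fraction $q$. The accepted coordinates satisfy an exponential inequality. The postponed coordinates are conditionally independent, so Theorem 3.1 applies to them.

### 3.2. Heavy-tailed Distributions

A distribution is *long-tailed* if $\bar F>0$ and $\bar F(y-1)/\bar F(y)\to1$ as $y\to\infty$. This includes polynomial tails, lognormal tails, and sub-Weibull tails with $\theta>1$. For such tails, the exact answer of Theorem 3.1 remains true asymptotically.

**Theorem 3.4.** *Let $\xi$ be long-tailed with $\mathbb E|\xi_1-\xi_2|^p\le\sigma^p$, and fix $1\le r<n$. As $t-\tau\to\infty$, uniformly in $\tau\ge0$,*
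$$\mathcal M_{n,r}(t,\tau)\sim H_{n,r}(t,\tau).$$

In the next two theorems $r$ is fixed, and $(n,t,\tau)$ varies along an arbitrary sequence satisfying the stated conditions.

**Theorem 3.5.** *Consider the sub-Weibull tail with $\theta>1$. Let $p=2$ and $r\ge1$, and put*
$$\kappa=\min_{m=1,2,\dots}\frac{m+r}{m^{1/\theta}},\qquad \Gamma_n(t)=\min_{0\le z\le t}\Big\{\frac{(t-z)^2}{2n\sigma^2}+\kappa cz^{1/\theta}\Big\}.$$
*If $n\to\infty$, $t/\sqrt n\to\infty$ and $1\le\tau=o(t)$, then*
$$-\log\mathcal M_{n,r}(t,\tau)\sim\Gamma_n(t).$$

**Remarks.**

(1) With $\kappa=1$, this is the rate for ordinary deviations of sums (Brosset et al., 2022). Masking multiplies the cost of the jumps by $\kappa>1$ and leaves the Gaussian cost unchanged.

(2) The extremal example uses $m+r$ equal jumps, any $m$ of which suffice. The best $m$ is a positive integer adjacent to $r/(\theta-1)$. For $r=1$, two jumps are optimal exactly when $\theta\ge\log2/\log(3/2)\approx1.71$. Three jumps are optimal from there down to $\theta\approx1.41$. The number tends to infinity as $\theta\downarrow1$.

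(3) Several big jumps also arise, for different reasons, for censored sums (Chong & Borovkov, 2025) and for multivariate sums (Gantert et al., 2026).

**Theorem 3.6.** *Consider the polynomial tail with $c>p$. Let $1\le r<n$, $t\to\infty$ and $0\le\tau=o(t)$. Suppose that one of the following holds:*

- *(i) $t^p/(n\log^{p-1}t)\to\infty$;*
- *(ii) $p=2$ and $\liminf t^2/(2\sigma^2n\log t)>(r+1)(c-2)$.*

*Then*
$$\mathcal M_{n,r}(t,\tau)\sim\binom n{r+1}t^{-c(r+1)}. \tag{3}$$
*If instead $p=2$, $1\le\tau=o(t)$ and $t^2/(2\sigma^2n\log t)\to\rho\in(0,(r+1)(c-2))$, then $\mathcal M_{n,r}(t,\tau)=t^{-\rho+o(1)}$, and (3) fails.*

**Remarks.**

(1) For $r=1$ and $n\to\infty$, the worst case of the probability discussed in the Introduction is asymptotic to $\frac12(n\bar F(t))^2$.

(2) For $p=2$, the transition from Gaussian behavior to masking occurs at $t\sim\sigma\sqrt{(r+1)(c-2)n\log n}$.

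(3) Taking $p<c\le2$ covers tails with infinite variance.

### 3.3. Refined Results

A worst-case bound says little about a function whose deviations are much rarer than $n\bar F(t)$. The next inequality compares masked deviations with the function's own tail. It does not depend on $n$.

**Theorem 3.7.** *Suppose that $\sum_k\mathbb E[f_k(X)(x)^2]\le v^2$ for every $x$. Then for $r\ge1$, $t,\tau\ge0$ and $u>0$,*
$$M_r(f;t+ru+\tau,\tau)\le2\Big(\frac vu\Big)^{2r}\,\mathbb P\big(f(X)-\mathbb Ef>t-v\big).$$

For example, if $\mathbb P(f(X)-\mathbb Ef>t/2-v)\le K\,\mathbb P(f(X)-\mathbb Ef>t)$ and the latter probability is positive, then
$$\mathbb P\big(D_rf(X)\le t/4\ \big|\ f(X)-\mathbb Ef>t\big)\le2K(4rv/t)^{2r}.$$
So for every such function with a regularly varying tail, most large deviations are visible.

Several ideas in the proofs have earlier sources. The replacement of one coordinate at a time in Theorem 3.1 is modeled on the percolation comparison of McDiarmid (1980). Lemma 3.2(b) is the classical Hardy–Littlewood bound (Blackwell & Dubins, 1963). The stopping argument for Theorem 3.7 adapts that of Hoffmann-Jørgensen (1974). For norms of sums, Talagrand (1989) separates the largest summands from the rest, using the sizes $\|X_k\|$, which are not available for a general function.

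## 4. Applications

### 4.1. Vector Valued Concentration

The polynomial worst case already occurs for norms of sums.

**Theorem 4.1.** *Fix $c>2$ and $r\ge1$. Let $n>r$, $t\to\infty$, $t^2/(n\log t)\to\infty$ and $0\le\tau=o(t)$. Let $f(x)=\|\sum_kx_k\|$. The supremum of $M_r(f;t,\tau)$ over separable Banach spaces and independent centered vectors satisfying $\mathbb P(\|X_k\|>y)\le y^{-c}$ for $y\ge1$ is asymptotic to $\binom n{r+1}t^{-c(r+1)}$.*

### 4.2. Algorithmic Stability

We now assume only bounded conditional variances, and ask how large $r$ must be for a sub-Gaussian bound.

**Theorem 4.2.** *Let $p=2$, $0\le r<n$ and $\delta\in(0,1)$. Put $L=\log(1/\delta)$ and $\ell=L/(r+1)$.*

*(i) Under (M), with probability at least $1-2\delta$,*
$$f(X)-\mathbb Ef\le D_rf(X)+4\max\big\{1,\sqrt\ell\,e^{(1+\ell)/2}\big\}\,\sigma\sqrt{nL}.$$
*(ii) If $\ell\ge5$ and $n\ge2(r+1)$, there are $f$ and $X$ satisfying (M) such that, with probability greater than $2\delta$,*
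$$D_rf(X)=0\qquad\text{and}\qquad f(X)-\mathbb Ef>\frac{e^{\ell/4}}{5\sqrt\ell}\,\sigma\sqrt{nL}.$$

For $n\ge2(r+1)$, the best coefficient of $\sigma\sqrt{nL}$ therefore stays bounded exactly when $r+1$ is at least of order $\log(1/\delta)$.

Consider an algorithm trained on an i.i.d. sample with a nonnegative loss. Let $\mathcal L(x)$ and $\widehat{\mathcal L}(x)$ be the risk and the empirical risk of its output, and suppose that $f=\mathcal L-\widehat{\mathcal L}$ satisfies (M) with $p=2$. Let $\gamma_r(x)$ bound the uniform change in the output's loss function when up to $r$ points of the particular sample $x$ are replaced.

Changing the output changes each of the two risks by at most $\gamma_r(x)$. Each fresh point adds at most $\mathcal L(x)/n$, in expectation, to the empirical risk of the original output. Hence $D_rf\le2\gamma_r+r\mathcal L/n$. For $r+1\ge\log(1/\delta)$, it follows that with probability at least $1-2\delta$,
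$$\Big(1-\frac rn\Big)\mathcal L(X)\le\widehat{\mathcal L}(X)+\mathbb Ef+2\gamma_r(X)+11\sigma\sqrt{n\log(1/\delta)}.$$
Stability in the uniform norm is needed only at the observed sample.

## 5. Conclusion

A general function of heavy-tailed variables can deviate while every coordinate appears harmless, and the worst-case probability of this event is that of a trimmed sum. For sub-Weibull tails with growing $n$, we have determined the exponent but not the prefactor. The sharp asymptotics also keep $r$ fixed. Removing these two restrictions is left open.

## References

Barnett, V. and Lewis, T. *Outliers in Statistical Data*. Wiley, 3rd edition, 1994.

Blackwell, D. and Dubins, L. E. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 7, 1963.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Brosset, F., Klein, T., Lagnoux, A., and Petit, P. Large deviations at the transition for sums of Weibull-like random variables. *Séminaire de Probabilités LI*, 2022.

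Chong, A. and Borovkov, K. Large deviation probabilities for sums of censored random variables with regularly varying distribution tails. arXiv:2506.03727, 2025.

Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Eshima, H., Esposito, A. R., and Paudice, A. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103, 2026.

Fuk, D. Kh. and Nagaev, S. V. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16, 1971.

Gantert, N., Prochno, J., and Tuchel, P. Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168, 2026.

Hoffmann-Jørgensen, J. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52, 1974.

Li, S. and Liu, Y. Concentration inequalities for general functions of heavy-tailed random variables. In *ICML*, 2024a.

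Li, S. and Liu, Y. Concentration and moment inequalities for general functions of independent random variables with heavy tails. *Journal of Machine Learning Research*, 25(268), 2024b.

Maurer, A. and Pontil, M. Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *NeurIPS*, 2021.

McDiarmid, C. Clutter percolation and random graphs. *Mathematical Programming Study*, 13, 1980.

Nagaev, S. V. Large deviations of sums of independent random variables. *Annals of Probability*, 7, 1979.

Talagrand, M. Isoperimetry and integrability of the sum of independent Banach-space valued random variables. *Annals of Probability*, 17, 1989.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

Warnke, L. On the method of typical bounded differences. *Combinatorics, Probability and Computing*, 25, 2016. Numbering as in arXiv:1212.5796.

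## A. Proofs of Section 3

### A.1. Tools

We use three published results.

- If $d_j$ are martingale differences and $1\le p\le2$, then $\mathbb E|\sum_jd_j|^p\le2\sum_j\mathbb E|d_j|^p$ (von Bahr & Esseen, 1965).
- The Efron–Stein inequality states that $\operatorname{Var}f(X)\le\sum_k\mathbb E[f_k(X)(X)^2]$ (Boucheron et al., 2013, Theorem 3.1).
- Let $Y_k$ be i.i.d., bounded and centered, with variance $\sigma_1^2>0$. If $w/\sqrt n\to\infty$ and $w/n\to0$, then $\log\mathbb P(\sum_{k\le n}Y_k\ge w)\sim-w^2/(2n\sigma_1^2)$. This is the moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1).

**Lemma A.1.** *Let $K\ge1$ and $\mathbb P(\xi'>y)\le K\bar F(y)$ for all $y$. If $\boldsymbol\xi'$ consists of $n$ independent copies of $\xi'$, then $\mathbb P(\boldsymbol\xi'\in E)\le K^n\,\mathbb P(\boldsymbol\xi\in E)$ for every increasing Borel set $E\subseteq\mathbb R^n$.*

*Proof.* The variable $Q(U/K)$ has tail $\min\{1,K\bar F\}$, so it stochastically dominates $\xi'$. The density of $(U_1,\dots,U_n)/K$ is at most $K^n$ on $(0,1)^n$. □

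**Lemma A.2.** *With $\kappa$ as in Theorem 3.5, every nonnegative vector satisfies $\sum_kz_k^{1/\theta}\ge\kappa\,T_r(z)^{1/\theta}$.*

*Proof.* Sort $z$ in decreasing order. Write $z=\sum_jw_je^{(j)}$, where $w_j\ge0$ and $e^{(j)}$ consists of $j$ ones followed by zeros. The reverse Minkowski inequality for the exponent $1/\theta<1$ gives
$$\Big(\sum_kz_k^{1/\theta}\Big)^\theta\ge\sum_jw_jj^\theta\ge\kappa^\theta\sum_jw_j(j-r)_+=\kappa^\theta T_r(z).\qquad□$$

**Lemma A.3.** *Let $p=2$, $r\ge1$, $\tau\ge1$, $0<\sigma_1<\sigma$, and $\bar F(y)=1$ for $y<1$. Let $Y_k$ be i.i.d. and centered with values $1/r$ and $-r\sigma_1^2$, so that their variance is $\sigma_1^2$. Then*
$$\mathcal M_{n,r}(t,\tau)\ge\mathbb P\Big(\sum_kY_k\ge t+2\Big). \tag{4}$$
*If $a>0$, $\pi=\bar F(a+1)$, $a^2\pi\le\sigma^2-\sigma_1^2$, and $m$ is an integer with $1\le m\le n-r$, then also*
$$\mathcal M_{n,r}(t,\tau)\ge\pi^{m+r}\,\mathbb P\Big(\sum_kY_k\ge t+2+na\pi-ma\Big). \tag{5}$$

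*Proof.* Let $B_k$ be independent Bernoulli variables with mean $\pi$, independent of the $Y_k$. Put
$$X_k=Y_k+aB_k,\qquad b=t+1+na\pi,\qquad f(x)=\min\Big\{\sum_kx_k,\ b\Big\}.$$
This function is nondecreasing and 1-Lipschitz in each coordinate. Its conditional variances are therefore at most $\operatorname{Var}X_k\le\sigma^2$. With primes denoting independent copies,
$$f_k(X)(x)\le\mathbb E'(X_k-X_k')_+\le\mathbb E'(aB_k+1/r-Y_k')\le aB_k+1,$$
which gives (T). Also $\mathbb Ef\le na\pi$.

Suppose that $\sum_kX_k\ge b+ra+1$. Each $X_k$ is at most $a+1/r$, so the sum remains at least $b$ after any $r$ terms are removed. Hence $f(X)=b>\mathbb Ef+t$, and for $|I|\le r$,
$$\mathbb E_If(X)\ge b-r\,\mathbb E(Y_1)_-=b-r\,\mathbb E(Y_1)_+\ge b-1.$$
The deviation is thus masked. Requiring $B_1=\dots=B_{m+r}=1$ gives (5). The same construction with $a=0$ gives (4). □

### A.2. Proof of Theorem 3.1

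(1) Take $\boldsymbol\xi$ independent of $X$. For $0\le j\le n$, put
$$F^j_S=F_{S\setminus[j]}+\sum_{k\in S\cap[j]}\xi_k.$$
It suffices to show that $\mathbb P(F^j_S>a_S\text{ for all }S)$ is nondecreasing in $j$.

Fix $j\ge1$ and condition on $\xi_1,\dots,\xi_{j-1},X_{j+1},\dots,X_n$. For $j\notin S$, the values $F^{j-1}_S=F^j_S$ are now determined. For $j\in S$, the number $y_S=a_S-F^j_{S\setminus\{j\}}$ is determined. Writing $S'=S\setminus[j]$, we have
$$F^j_S>a_S\iff\xi_j>y_S,\qquad F^{j-1}_S>a_S\iff F_{S'\cup\{j\}}-F_{S'}>y_S.$$

Choose $S^*\ni j$ maximizing $y_S$. For $F^j$, the constraints with $j\in S$ hold simultaneously with conditional probability exactly $\bar F(y_{S^*})$. For $F^{j-1}$, the constraint for $S^*$ alone has conditional probability at most $\bar F(y_{S^*})$. This proves (1).

(2) The event implies $F_{[n]}>t$ and $F_{[n]\setminus I}>t-\tau$ for all $|I|\le r$. By (1), its probability is at most $H_{n,r}(t,\tau)$.

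Conversely, let $b>t$, $X=\boldsymbol\xi$ and $F_S=\min\{\sum_{k\in S}\xi_k,b\}$. Adding coordinate $k$ increases this statistic by at most $\xi_k$, so the hypothesis holds. The event occurs whenever $T_0(\boldsymbol\xi)\ge b$ and $T_r(\boldsymbol\xi)\ge b-\tau$. Let $b\downarrow t$. □

### A.3. Proof of Lemma 3.2

Put $Z=f(X)-\mathbb E_{\{k\}}f(X)$, so that $\Delta=\Delta_{S,k}=\mathbb E[Z\mid X_{S\cup\{k\}}]$. For nonnegative convex $\phi$, Jensen's inequality gives
$$\mathbb E[\phi(\Delta)\mid X_S]\le\sup_x\mathbb E\,\phi\big(f_k(X)(x)\big). \tag{6}$$

For (a), take $\phi(z)=|z|^p$ and use Markov's inequality.

For (b), take $\phi(z)=(z-Q(u))_+$. The right side of (6) is at most $\mathbb E(\xi-Q(u))_+=u(R(u)-Q(u))$. Markov's inequality applies if $R(u)>Q(u)$. Otherwise $\Delta\le R(u)$ almost surely.

For (c), note that for $j\ne k$ the $j$-th centered conditional version of $f-\mathbb E_{\{k\}}f$ has $L_p$ norm at most $2\sigma$. Reveal the coordinates outside $S\cup\{k\}$ one at a time. The von Bahr–Esseen inequality gives
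$$\mathbb E\big[|Z-\Delta|^p\mid X_{S\cup\{k\}}\big]\le2n(2\sigma)^p\le8n\sigma^p.$$
With $a=\sigma(8n/\varepsilon)^{1/p}$, we therefore have $Z\ge\Delta-a$ with conditional probability at least $1-\varepsilon$. Hence
$$(1-\varepsilon)\,\mathbb P(\Delta>y+a\mid X_S)\le\mathbb P(Z>y\mid X_S)\le\bar F(y).$$
Take $y=Q((1-\varepsilon)u)$.

Admissibility is a condition at each $u$ separately, so it is preserved by minima. □

We also record that for every admissible $R$,
$$\mathbb P(\Delta_{S,k}>y\mid X_S)\le\mathbb P(R(U)>y). \tag{7}$$
Indeed, every $u\in(0,1)$ larger than the right side satisfies $R(u)\le y$, and so bounds the left side.

### A.4. Proof of Theorem 3.3

*Step 1: ranks.* Attach an independent uniform variable $V_k$ to each coordinate, and write $\hat X_k=(X_k,V_k)$. Let $\Delta'_{S,k}$ be $\Delta_{S,k}$ with $X_k$ replaced by an independent copy, and let $\mathbb P'$ integrate over that copy. Define the randomized rank
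$$\omega_{S,k}=\mathbb P'(\Delta'_{S,k}>\Delta_{S,k})+V_k\,\mathbb P'(\Delta'_{S,k}=\Delta_{S,k}).$$
Given $X_S$, this rank is uniform, and $\Delta_{S,k}$ is almost surely a nonincreasing function of it.

Since $\Delta_{S,k}$ is conditionally centered, $\mathbb E[\Delta_{S,k}\mathbb I(\omega_{S,k}>q)\mid X_S]\le0$. By admissibility, $\Delta_{S,k}\le R(q)$ whenever $\omega_{S,k}>q$. For real $z$,
$$e^z-1-z\le e^{z_+}\min\{z^2/2,|z|\}\le e^{z_+}|z|^p/2^{p-1}.$$
Together with (6), these facts give, for $\beta\ge0$,
$$\mathbb E\big[e^{\beta\Delta_{S,k}}\mathbb I(\omega_{S,k}>q)\mid X_S\big]\le(1-q)(1+\Lambda(\beta)). \tag{8}$$

*Step 2: the scan.* Examine $k=1,\dots,n$ in order, computing the rank of $k$ relative to the set of previously accepted indices. Postpone $k$ if this rank is at most $q$, and accept it otherwise.

Fix $K\subseteq[n]$, and put $S=[n]\setminus K$ and $S_k=S\cap[k-1]$. The event that exactly the indices in $K$ are postponed is
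$$\Omega_K=\{\omega_{S_k,k}\le q\text{ for }k\in K,\quad\omega_{S_k,k}>q\text{ for }k\in S\}.$$
Let $W=\mathbb E[f(X)\mid X_S]-\mathbb Ef=\sum_{k\in S}\Delta_{S_k,k}$. Integrating $\hat X_n,\dots,\hat X_1$ in turn and using (8), we obtain
$$\mathbb P(\Omega_K)=q^{|K|}(1-q)^{n-|K|},\qquad\mathbb E[e^{\beta W}\mid\Omega_K]\le e^{n\Lambda(\beta)}.$$
Consequently,
$$\mathbb P(W>z\mid\Omega_K)\le\Psi(z)\qquad\text{for all }z. \tag{9}$$

*Step 3: the postponed coordinates.* Condition on $\Omega_K$ and $\hat X_S$. This determines $W$. Each remaining constraint in $\Omega_K$ involves just one postponed coordinate and has probability $q$. The variables $\hat X_k$, $k\in K$, are therefore conditionally independent, with densities at most $1/q$ relative to their original laws. In particular, null sets remain null.

For $A\subseteq K$, define
$$F_A=\mathbb E[f(X)\mid X_{S\cup A}]-\mathbb E[f(X)\mid X_S],$$
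where both functions are computed under the original law. Under the conditional law, (7) bounds the tails of the increments of $(F_A)$ by
$$\min\{1,\mathbb P(R(U)>y)/q\}=\mathbb P(R(qU)>y).$$

The event on the left of (2) says that $\mathbb E_If(X)-\mathbb Ef>s$ for all $|I|\le r$. It implies
$$F_{K\setminus I}>s-W\qquad\text{for all }I\subseteq K\text{ with }|I|\le r.$$
By Theorem 3.1(1), its conditional probability is at most $\mathbb P(J_K>s-W\mid W)$, where $J_K=T_r\big((R(qU_k))_{k\in K}\big)$ is independent of $\hat X$. Integrating over $W$ and using (9), its probability given $\Omega_K$ is at most $\mathbb E\Psi(s-J_K)$.

*Step 4: averaging.* The mixture of the laws of $J_K$ with weights $\mathbb P(\Omega_K)$ is the law of $T_r(\boldsymbol\zeta)$. This proves the first inequality in (2). For the second, note that $\Psi\le1$, and that $T_r(\boldsymbol\zeta)=0$ unless at least $r+1$ of the $U_k$ are at most $q$. □

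### A.5. Proof of Theorem 3.4

Write $H=H_{n,r}$. We first show that, for fixed $u>0$,
$$H(t-u,\tau)\sim H(t,\tau)\qquad\text{uniformly as }t-\tau\to\infty. \tag{10}$$
Put $y=(t-\tau-u)/n>0$ and $\xi'_k=\xi_k+u\,\mathbb I(\xi_k>y)$. On the event defining $H(t-u,\tau)$, at least $r+1$ entries exceed $y$. Passing to $\boldsymbol\xi'$ therefore raises both $T_0$ and $T_r$ by at least $u$.

The tail of $\xi_k'$ is at most $K\bar F$, where $K=\sup_{z\ge y}\bar F(z-u)/\bar F(z)\to1$. Lemma A.1 gives $H(t,\tau)\le H(t-u,\tau)\le K^nH(t,\tau)$, which proves (10).

For the upper bound, apply Theorem 3.1(1) to $F_S=\mathbb E[f(X)\mid X_S]-\mathbb Ef$. By Lemma 3.2(c) and (7), its increments are dominated by $Q((1-\varepsilon)U)+a$, with $a=\sigma(8n/\varepsilon)^{1/p}$. Lemma A.1 then gives
$$\mathcal M_{n,r}(t,\tau)\le(1-\varepsilon)^{-n}H(t-na,\tau).$$
Use (10) and let $\varepsilon\downarrow0$.

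For the lower bound, take $X=\boldsymbol\xi$, $b=t+n\mathbb E\xi+1$ and $f(x)=\min\{\sum_kx_k,b\}$. Then $f_k(X)(x)\le\xi_k$, and $\mathbb E|f_k(X)(x)|^p\le\mathbb E|\xi_1-\xi_2|^p$. Thus (T) and (M) hold.

If $T_0(\boldsymbol\xi)>b$ and $T_r(\boldsymbol\xi)>b-\tau$, then $f(X)=b>\mathbb Ef+t$ and $D_rf(X)\le\tau$. Hence $\mathcal M_{n,r}(t,\tau)\ge H(b,\tau)$, and (10) applies. □

### A.6. Proof of Theorem 3.5

Write $\alpha=1/\theta$. Since $\Gamma_n(t)\ge\min\{t^2/(8n\sigma^2),\kappa c(t/2)^\alpha\}$, we have $\Gamma_n(t)\to\infty$. Scaling and the subadditivity of $z^\alpha$ give, for $\lambda\in[0,1]$ and $s,J\ge0$,
$$\Gamma_n(\lambda t)\ge\lambda^2\Gamma_n(t),\qquad\Gamma_n(s)\le\Gamma_n((s-J)_+)+\kappa cJ^\alpha. \tag{11}$$

*Upper bound.* Fix $0<\eta<\eta'<1$. Take $R$ from Lemma 3.2(b), and put $q=n^{-1/(1-\eta')}$. By dominated convergence,
$$R(u)=\int_0^1Q(uv)\,dv\sim\big(c^{-1}\log(1/u)\big)^\theta\qquad\text{as }u\to0.$$
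Thus $R(q)=O(\log^\theta n)$, and for large $n$ we have $e^{\eta cR(u)^\alpha}\le u^{-\eta'}$ on $(0,q]$. Lemma A.2 gives
$$\mathbb E\,e^{\eta\kappa cT_r(\boldsymbol\zeta)^\alpha}\le\Big(1+\int_0^qu^{-\eta'}du\Big)^n\le e^{1/(1-\eta')}. \tag{12}$$

Put $\beta_0=(\log n)^{-\theta-1}$ and $w_0=n\sigma^2\beta_0$. Uniformly for $\beta\le\beta_0$, we have $\Lambda(\beta)=(1+o(1))\sigma^2\beta^2/2$. For large $n$, there are two cases.

- If $0\le w\le w_0$, the choice $\beta=w/(n\sigma^2)$ gives $\Psi(w)\le e^{-\eta w^2/(2n\sigma^2)}$.
- If $w>w_0$, the choice $\beta=\beta_0$ gives $\Psi(w)\le e^{-\beta_0w/3}\le e^{-\kappa cw^\alpha}$, because $\beta_0w_0^{1-\alpha}\to\infty$.

Therefore $\Psi(w)\le e^{-\eta\Gamma_n(w_+)}$ for all real $w$. Combining (2), (11) and (12),
$$\mathcal M_{n,r}(t,\tau)\le e^{1/(1-\eta')}\exp\big(-\eta(1-\tau/t)^2\,\Gamma_n(t)\big).$$
As $\eta<1$ is arbitrary, this is the required upper bound.

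*Lower bound.* Let $z$ attain the minimum in $\Gamma_n(t)$, and put $w=t-z$. Comparison with the choice $z=t$ gives $w^2/(2n\sigma^2)\le\kappa cw^\alpha$. Hence $w=O(n^{1/(2-\alpha)})=o(n)$. Passing to subsequences, we may assume that $z/t$ converges and that $w/\sqrt n$ converges in $[0,\infty]$. Fix $\sigma_1<\sigma$.

If $z/t\to0$, then $w\sim t$. By (4) and the moderate deviation principle,
$$-\log\mathcal M_{n,r}(t,\tau)\le(1+o(1))\frac{w^2}{2n\sigma_1^2}.$$

Otherwise, let $m$ attain the minimum defining $\kappa$, and put $a=z/m$. Eventually $a\ge\sqrt n$, so $a^2\pi\to0$ and $na\pi\to0$ in Lemma A.3. Moreover $-\log\pi^{m+r}\sim\kappa cz^\alpha$. Apply (5), using the moderate deviation principle if $w/\sqrt n\to\infty$ and the central limit theorem otherwise. This gives
$$-\log\mathcal M_{n,r}(t,\tau)\le(1+o(1))\Big(\frac{w^2}{2n\sigma_1^2}+\kappa cz^\alpha\Big)+O(1).$$

In both cases the bound is at most $(\sigma^2/\sigma_1^2+o(1))\Gamma_n(t)$. Let $\sigma_1\uparrow\sigma$. □

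### A.7. Proof of Theorem 3.6

Let $\mu=\binom n{r+1}t^{-c(r+1)}$ and $s=t-\tau$, and fix $\varepsilon\in(0,1/2)$. Passing to subsequences, we may assume that either (i) holds, or $p=2$ and $t^2/(2\sigma^2n\log t)\to\rho\in(0,\infty)$. In both cases $n=o(t^p)$. In the second case $\mu=t^{-(r+1)(c-2)+o(1)}$.

*Lower bound.* Use (1) with $b=(1+\varepsilon)t$ and $\pi=b^{-c}$. Its conditional $p$-th moments are at most $2b^p\pi\to0$, so (M) eventually holds. Also $n\pi\to0$, and hence $\mathbb Ef=o(t)$. If exactly $r+1$ of the $B_k$ equal one, then $D_rf=0$ and $f-\mathbb Ef>t$. Thus
$$\mathcal M_{n,r}(t,\tau)\ge\binom n{r+1}\pi^{r+1}(1-\pi)^n\sim(1+\varepsilon)^{-c(r+1)}\mu.$$

*Upper bound.* Let $R$ be the minimum of the functions in Lemma 3.2(b) and (c), and put $q=(t/\log^2t)^{-c}$. Then $R(q)=O(t/\log^2t)$. For fixed $\lambda>0$ and $\beta=\lambda(\log t)/t$, we have $\beta R(q)\to0$.

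In case (i), $n\Lambda(\beta)=o(\log t)$. So for each fixed $z>0$, $\Psi(zt)$ decays faster than every power of $t$. In the other case, $n\Lambda(\beta)\sim\lambda^2(\log t)/(4\rho)$, and taking $\lambda=2\rho z$ gives
$$\Psi(zt)\le t^{-\rho z^2+o(1)}. \tag{13}$$

Let $N$ count the indices with $U_k\le q$. Then
$$\mathbb P(N\ge r+1)\le\mu(\log t)^{2c(r+1)},\qquad\mathbb P(N\ge r+2)\le nq\,\mu(\log t)^{2c(r+1)}=o(\mu), \tag{14}$$
because $nq\le t^{p-c+o(1)}$.

If $N\le r$, the trimmed sum vanishes. If $N=r+1$, it is the smallest of the $r+1$ selected values. Hence (2) gives
$$\mathcal M_{n,r}(t,\tau)\le\Psi(s)+\mathbb P(N\ge r+2)+\mathbb P(N\ge r+1)\Psi(\varepsilon t)+\binom n{r+1}\mathbb P\big(R(U)>s-\varepsilon t\big)^{r+1}.$$
Under (i) or (ii), the bounds on $\Psi$ and (14) show that the first three terms are $o(\mu)$. The additive constant in Lemma 3.2(c) is $o(t)$, so
$$\mathbb P\big(R(U)>s-\varepsilon t\big)\le(1+o(1))(1-\varepsilon)^{-c-1}t^{-c}.$$
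Letting $\varepsilon\downarrow0$ in the two bounds proves (3).

*Below the threshold.* Let $\rho<(r+1)(c-2)$. The last bound in (2), with (13), gives $\mathcal M_{n,r}(t,\tau)\le t^{-\rho+o(1)}$. The matching lower bound follows from (4) and the moderate deviation principle, on letting $\sigma_1\uparrow\sigma$. □

### A.8. Proof of Theorem 3.7

Put $f^{(r)}=f-D_rf=\min_{|I|\le r}\mathbb E_If$. Let $G_r(s)$ be the supremum of $\mathbb P(f^{(r)}(X)-\mathbb Ef>s)$ over all functions, in any number of variables, that satisfy the hypothesis. This class is closed under fixing coordinates. By Jensen's inequality, it is also closed under integrating them out.

Let $W_k=\mathbb E[f(X)\mid X_{[k]}]-\mathbb Ef$. Let $\nu$ be the first $k$ with $W_k>t$, and put $\nu=\infty$ if there is none. For $s\ge0$, the event $f^{(r)}(X)-\mathbb Ef>t+s$ implies $\nu\le n$.

On $\{\nu=k\}$, condition on $X_{[k]}$ and regard $g=\mathbb E_{\{k\}}f$ as a function of $X_{k+1},\dots,X_n$. Its mean is $\mathbb Ef+W_{k-1}\le\mathbb Ef+t$, and $g^{(r-1)}\ge f^{(r)}$. Therefore
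$$\mathbb P\big(f^{(r)}(X)-\mathbb Ef>t+s\big)\le\mathbb P(\nu\le n)\,G_{r-1}(s). \tag{15}$$

The Efron–Stein and Kolmogorov inequalities give $G_0(u)\le v^2/u^2$, and also $\mathbb P(\nu\le n)\le v^2/u^2$ when $t=u$. Induction in (15) yields $G_{r-1}(ru)\le(v/u)^{2r}$.

Finally, the variance of $f(X)$ given $X_{[k]}$ is at most $v^2$. By Cantelli's inequality, $f(X)-\mathbb Ef\ge W_k-v$ with conditional probability at least $1/2$. Hence
$$\mathbb P(\nu\le n)\le2\,\mathbb P\big(f(X)-\mathbb Ef>t-v\big).$$
The masked event in the theorem implies $f^{(r)}(X)-\mathbb Ef>t+ru$. Apply (15) with $s=ru$. □

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

For every fixed vector $z$, Jensen's inequality gives $\mathbb E\|z+X_k\|\ge\|z\|$. Hence $f_k(X)(x)\le\|X_k\|$. Also
$$\operatorname{Var}\|z+X_k\|\le\mathbb E\|X_k\|^2\le c/(c-2).$$
The upper bound now follows from Theorem 3.6(i) with $p=2$.

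For the lower bound, take $X_k=b\epsilon_kB_ke_k$ in $\ell_\infty^n$. Here the $e_k$ are the unit vectors, the $\epsilon_k$ are independent random signs, and the $B_k$ are independent Bernoulli variables with mean $b^{-c}$. Then $\|\sum_kX_k\|=b\max_kB_k$, which is the example used in Section A.7. □

### B.2. Proof of Theorem 4.2

(i) In Theorem 3.3, take
$$R(u)=\frac{\sigma}{\sqrt u},\qquad q=\frac{r+1}{n}e^{-1-\ell},\qquad\beta=\min\Big\{\frac{\sqrt{L/n}}\sigma,\ \frac1{R(q)}\Big\}.$$
Since $\binom n{r+1}\le(en/(r+1))^{r+1}$, we have $\binom n{r+1}q^{r+1}\le\delta$. Since $q\le1/e$, we have $n\Lambda(\beta)\le3L$. Thus $\Psi(4L/\beta)\le\delta$. The claim follows from (2), because
$$4L/\beta=4\max\big\{1,\sqrt\ell\,e^{(1+\ell)/2}\big\}\,\sigma\sqrt{nL}.$$

(ii) Put $m=r+1$, $\lambda=2me^{1-\ell/2}$ and $b=\sigma\sqrt{n/\lambda}$. Since $\ell\ge5$, we have $\lambda\le m/2\le n/4$. Let $N$ be the sum of $n$ independent Bernoulli variables with mean $\lambda/n$, and put $f=b\min\{N,m\}$. Its conditional variances are at most $b^2\lambda/n=\sigma^2$.

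On $\{N=2m\}$ we have $D_rf=0$ and
$$f-\mathbb Ef\ge b(m-\lambda)\ge\frac{bm}2=\frac{e^{\ell/4}}{2\sqrt{2e\ell}}\,\sigma\sqrt{nL}>\frac{e^{\ell/4}}{5\sqrt\ell}\,\sigma\sqrt{nL}.$$
This event has probability
$$\mathbb P(N=2m)\ge\Big(\frac\lambda{2m}\Big)^{2m}\Big(1-\frac\lambda n\Big)^n\ge e^{2m-L}e^{-2\lambda}\ge e^m\delta>2\delta.\qquad□$$
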